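\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Lossy Compression with Privacy Constraints: Optimality of Greedy Polar Encoding with Adapted Frozen Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes achieve the rate-distortion function, and Yamamoto's rate-distortion-equivocation region, when the encoder draws the unfrozen bits at random from their posteriors. The greedy encoder instead takes the more likely value of each unfrozen bit, exactly as the successive cancellation decoder does. It has been known since 2009 to work well in simulations, but the existing optimality proofs do not apply to it. We prove that, with frozen sets adapted to it, the greedy encoder approaches every point of Yamamoto's region, for all memoryless sources and reconstructions with finite alphabets, and without time sharing. In particular, the unmodified successive cancellation decoder of a suitable linear polar code is an asymptotically optimal quantizer for the binary symmetric source. The main tool is a polarization theorem for individual sequences of decisions with bounded average log-loss. The frozen sets can be computed in randomized quasi-linear time and, in the binary case, differ from the usual ones in a vanishing fraction of the indices. The convergence that we prove is very slow, and the behavior of the greedy encoder on the usual frozen set itself remains open.
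\end{abstract}

\section{Introduction}

A user who releases a compressed data set wants the release to be short and accurate, and also to say little about correlated private data. Yamamoto \cite{Yam83} determined the optimal tradeoff between these three goals, measuring privacy by equivocation. His result shows that no noise has to be added to the data, since a deterministic vector quantizer is already optimal.

Mokhtarinezhad, Kliewer, and Simeone \cite{MKS15} showed that polar codes \cite{Ari09} attain this tradeoff, possibly after time sharing between two frozen vectors. Their encoder is not a deterministic quantizer, however. Following Korada and Urbanke \cite{KU10} and Honda and Yamamoto \cite{HY13}, it uses \emph{randomized rounding}: each information symbol is sampled from its posterior given the source and the earlier symbols.

The more natural rule is to choose the most likely value. We call this the \emph{greedy} rule. It is also known as the MAP rule, and it turns the encoder into the ordinary successive cancellation (SC) decoder. It was used in the first experiments on lossy compression with polar codes \cite{HKU09}. Korada and Urbanke note that it works well in practice, and adopt randomized rounding for the sake of the analysis \cite[Secs.~II-A and III-B]{KU10}. Later work confined the random choices to a vanishing fraction of the indices \cite{SRDR12,CB15}. One can also fix the coins of the sampler by an averaging argument and store them with the code \cite{SRDR12,HAP26}. This yields a deterministic encoder that compares posteriors with randomly chosen thresholds, but it says nothing about the threshold $1/2$. To our knowledge, the greedy rule has not been proved optimal even for the binary symmetric source under Hamming distortion.

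The difficulty lies with the unpolarized indices. The known proofs show that the output of the encoder is close in variational distance to that of a memoryless test channel. The greedy rule departs from this target by a constant amount at every unpolarized index, and each departure changes the posteriors that follow. Hence the polarization of the target distribution no longer describes the numbers that the encoder computes.

In this paper we prove that there are polar codes for which the greedy rule is nevertheless optimal, in rate, distortion, and equivocation simultaneously (Theorem~\ref{thm:main}). For the binary symmetric source this gives the coding theorem of \cite{KU10} with Ar{\i}kan's decoder in place of randomized rounding, and with all frozen bits equal to zero (Corollary~\ref{cor:sym}). The result is asymptotic, and it requires a frozen set designed for the greedy rule.

The proof has two parts. First, we show that the SC posteriors polarize along \emph{every} sequence of decisions whose average log-loss is bounded, and that the fraction of nearly uniform posteriors is essentially settled at bounded depth (Proposition~\ref{prop:path}). Polarization has been established before for independent non-identical channels \cite{AT16,Mah16} and for mismatched memoryless channels \cite{Als16}, in each case with respect to a product distribution. We borrow the quadratic averaging argument of Alsan and Telatar \cite{AT16}, but assume no distribution at all. Second, the nearly uniform posteriors must occur at indices that can be named in advance. We arrange this by letting successive parts of the code act on increasingly long blocks, so that each part sees independent copies of whatever the earlier parts have done.

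\textit{Notation:} Logarithms are to base 2, $h_2$ is the binary entropy function, and $\mathsf{D}(\cdot\Vert\cdot)$ is relative entropy. We write $A^i=(A_1,\dots,A_i)$, and $A_{\cF}$ for the subvector indexed by $\cF$. The blocklength is $n=2^k$, and limits are taken as $k\to\infty$. Running times count exact operations on real numbers.

\section{System Model and Preliminary Results}

The encoder observes $n$ i.i.d.\ pairs $S_t=(X_t,Y_t)$ with pmf $Q$ on a finite set. Pairs of probability zero are discarded. The decoder reconstructs $X^n$ in a finite alphabet $\hat{\mathcal X}$ under a distortion measure $d$ with values in $[0,d_{\max}]$, while $Y^n$ is to be kept private.

\begin{defn}[Code]
A code consists of deterministic maps $S^n\mapsto M\in\mathcal M$ and $M\mapsto\hat X^n$. Its rate, distortion, and equivocation are $R_n=\frac1n\log|\mathcal M|$, $D_n=\frac1n\sum_t\E\,d(X_t,\hat X_t)$, and $\Delta_n=\frac1nH(Y^n|M)$.
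\end{defn}

\begin{defn}[Rate-distortion-equivocation region]
The region $\mathcal R^*$ is the set of triples $(R,D,\Delta)$ such that, for every $\epsilon>0$, there are arbitrarily long codes with $R_n\le R+\epsilon$, $D_n\le D+\epsilon$, and $\Delta_n\ge\Delta-\epsilon$.
\end{defn}

\subsection{Preliminaries}

\begin{lem}[\cite{Yam83}]\label{lem:yam}
A triple belongs to $\mathcal R^*$ if and only if
\[
R\ge I(S;\hat X),\quad D\ge\E\,d(X,\hat X),\quad \Delta\le H(Y|\hat X)
\]
for some conditional pmf of $\hat X$ given $S$.
\end{lem}

We represent reconstruction symbols by binary labels and encode one label bit at a time, as in multilevel polar quantization \cite{LSL21}. A \emph{positive test channel} consists of an integer $b\ge1$, a map $\varphi:\{0,1\}^b\to\hat{\mathcal X}$, and a conditional pmf $P(c|s)\ge p_{\min}>0$ of a label $C\in\{0,1\}^b$ given $S$. We also write $P$ for the joint pmf of $(S,C)$, and we set
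\[
R^*=I(S;C),\quad D^*=\E\,d(X,\varphi(C)),\quad\Delta^*=H(Y|C).
\]

\begin{rem}\label{rem:label}
Positive test channels with a uniform label suffice to approach every point of $\mathcal R^*$, by Gallager's mapping \cite{Gal68}. Given $\hat X$ as in Lemma~\ref{lem:yam} and $\epsilon>0$, take $b$ large enough that a uniform label $C$ can be generated from $\hat X$ with $\Pr[\varphi(C)\ne\hat X]\le\epsilon$ for a suitable $\varphi$. Then replace $C$ by an independent uniform label with probability $\epsilon$. The result is positive, and the distortion grows by at most $2\epsilon d_{\max}$. By data processing, $R^*\le I(S;\hat X)$ and $\Delta^*\ge H(Y|\hat X)$. If $\hat X$ is binary and we do not insist on a uniform label, we may keep $b=1$ and apply only the second step.
\end{rem}

\section{Optimality of Greedy Encoding}

Throughout this section a positive test channel is fixed.

\subsection{Greedy encoding via polar codes}

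Let $G_n$ be Ar{\i}kan's transform \cite{Ari09}, including the bit-reversal permutation, which here only relabels the source positions. A label sequence consists of $b$ binary words of length $n$, one for each label bit. Multiplying each of them by $G_n$ and concatenating the results gives a vector $u^{bn}$, in one-to-one correspondence with the label sequence. The posteriors $P(u_i|u^{i-1},s^n)$ and $P(u_i|u^{i-1})$ are computed under the product pmf $P^n$.

A code is specified by a \emph{frozen set} $\cF\subseteq\{1,\dots,bn\}$, with complement $\cI$, and a \emph{default vector} $\xi\in\{0,1\}^{bn}$. The default vector supplies the frozen bits and breaks ties. For $i=1,\dots,bn$ the greedy encoder sets
\begin{equation}\label{eq:rule}
u_i=\begin{cases}
\xi_i,\quad\text{if } i\in\cF\text{ or }P(0|u^{i-1},s^n)=\tfrac12,\\[2pt]
\displaystyle\argmax_{u\in\{0,1\}}P(u|u^{i-1},s^n),\quad\text{otherwise.}
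\end{cases}
\end{equation}
This amounts to $b$ passes of the SC decoder and takes $O(n\log n)$ operations. The input of a pass at position $t$ is the pmf $p_t$ of the current label bit given $s_t$ and the label bits already chosen at position $t$. Both values of $p_t$ are at least $p_{\min}$.

If $C$ is uniform, the message is $u_{\cI}$. Otherwise the message is an arithmetic codeword for $u_\cI$, formed with the probabilities $P(u_i|u^{i-1})$, $i\in\cI$, which the decoder can compute by the SC recursion. This step replaces the computable symbols of \cite{MKS15}. The codeword is padded to a fixed length, and a fixed string is sent if it does not fit. The decoder recovers the labels from $u_\cI$ and $\xi_\cF$ and applies $\varphi$.

We next recall the recursion within one pass. Let $p_1,\dots,p_n$ be positive pmfs on $\{0,1\}$, and let $c^n$ be any binary word. A node $v\in\{-,+\}^j$ of depth $j\le k$ has $n/2^j$ \emph{entries} $(v,t)$, each carrying a pmf $p_{v,t}$ and a bit $c_{v,t}$. At the root these are $p_t$ and $c_t$. We abbreviate the entries $(v,2t-1)$, $(v,2t)$, $(v-,t)$, $(v+,t)$ by the subscripts $1,2,-,+$. Then $c_-=c_1\oplus c_2$, $c_+=c_2$, and
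\begin{align*}
p_-(x)&=\textstyle\sum_{y}p_1(x\oplus y)p_2(y),\\
p_+(y)&=p_1(c_-\oplus y)p_2(y)/p_-(c_-).
\end{align*}
The leaves, in lexicographic order, carry the bits of $c^nG_n$ and their SC posteriors. An entry $(v,t)$ of depth $j$ is determined by the root entries in the interval $((t-1)2^j,t2^j]$, which we call its \emph{span}.

For an entry with pmf $p$ and bit $c$, define
\[
z=\frac{p(c\oplus1)}{p(c)},\qquad \rho=\min\{z,1/z\},\qquad a=1-\rho,
\]
and the log-loss $e=-\log p(c)=\log(1+z)$. The quantity $\rho$ depends only on $p$. It equals $1$ for the uniform pmf and is near $0$ for a nearly deterministic one. Direct substitution gives
\begin{gather}
z_-=\frac{z_1+z_2}{1+z_1z_2},\quad z_+=z_1z_2,\quad e_-+e_+=e_1+e_2,\label{eq:z}\\
\rho_-=\frac{\rho_1+\rho_2}{1+\rho_1\rho_2},\qquad\rho_+\ge\rho_1\rho_2.\label{eq:rho}
\end{gather}
Since $1-\rho_-=a_1a_2/(1+\rho_1\rho_2)$, it follows that
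\begin{equation}\label{eq:a}
a_-\le a_1a_2,\qquad a_+\le a_1+a_2-a_1a_2,
\end{equation}
whatever the word $c^n$ is. We write $\av{f}_j$ for the average of a quantity $f$ over all $n$ entries of depth $j$. By \eqref{eq:z}, $\av e_j$ does not depend on $j$. By \eqref{eq:a}, $a_-+a_+\le a_1+a_2$, so the average of $\rho$ is nondecreasing with depth in every subtree.

\subsection{Polarization along a single sequence}

The following statement involves no randomness. It is proved in the Appendix.

\begin{prop}\label{prop:path}
For every $K>0$ there is a function $\varepsilon_K(m)=O((\log m)^{-1/10})$ with the following property. For all $k\ge m\ge16$, all positive pmfs $p_1,\dots,p_n$, and every word $c^n$ with $\prod_tp_t(c_t)\ge2^{-Kn}$,
\begin{equation}\label{eq:path}
\av\rho_m\le\av\rho_k\le\av{\sqrt\rho}_k\le\av\rho_m+\varepsilon_K(m).
\end{equation}
\end{prop}

Thus $\av{\sqrt\rho-\rho}_k$ is small, which says that most leaves are nearly uniform or nearly deterministic. Moreover, the proportion of nearly uniform leaves can be read off at depth $m$, however large $k$ is.

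\subsection{Choice of the frozen set}\label{sec:design}

Let $\xi$ be uniform and independent of the source, and denote by $P^e$ the resulting law of $(S^n,C^n)$. Expectations refer to this experiment unless stated otherwise. Put
\[
m=\lfloor\tfrac12\log k\rfloor,\quad J=b2^m,\quad L=\Bigl\lfloor\frac{k-m}{J}\Bigr\rfloor,\quad k_r=m+rL.
\]
The $b$ passes contain $J$ subtrees rooted at depth $m$. We call them \emph{stages} and number them $r=1,\dots,J$ in the order in which the encoder visits them. The nodes of depth $k_r\le k$ in stage $r$ are called \emph{terminal}. Each terminal node will be declared either frozen or free, and $\cF$ will consist of the leaves below the frozen ones.

The first assertion of the next lemma is the simplification of rate-zero and rate-one nodes from \cite{AK11}, with ties taken into account.

\begin{lem}\label{lem:local}
Condition on the source and on the default bits that precede a terminal node $w$. Then the bits $c_{w,t}$ are independent. The bit $c_{w,t}$ is uniform if $w$ is frozen, and it is uniform on the set of maximizers of $p_{w,t}$ if $w$ is free.

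Consequently, let $v$ be the root of stage $r$, and cut $\{1,\dots,n\}$ into consecutive blocks of length $2^{k_{r-1}}$. Group the pmfs $p_{v,t}$ according to the block that contains their span. Then these groups are i.i.d., with a law that depends only on the design of the stages before $r$.
\end{lem}

\begin{IEEEproof}
The word at a frozen node is an invertible linear image of fresh uniform bits. For a node with no frozen leaves we use induction on its height, the case of a leaf being \eqref{eq:rule}. Let $\tilde p$ denote the uniform pmf on the maximizers of $p$. The bias $p_-(0)-p_-(1)$ is the product of the biases of $p_1$ and $p_2$. Hence $\tilde p_-$ is the law of the sum of independent bits with laws $\tilde p_1$ and $\tilde p_2$. If $c_-$ lies in the support of $\tilde p_-$, then $y$ maximizes $p_1(c_-\oplus y)p_2(y)$ exactly when it maximizes both factors. Hence $\tilde p_+$ is the conditional law of the second bit given that the sum is $c_-$. The induction hypothesis for the two children now shows that the pairs $(c_1,c_2)$ are independent with laws $\tilde p_1\otimes\tilde p_2$.

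We may therefore generate $P^e$ in another way. Give each entry of each terminal node its own fair coin, and let $c_{w,t}$ be that coin if $w$ is frozen or $p_{w,t}$ is uniform, and the maximizer of $p_{w,t}$ otherwise. In this description, every operation performed before stage $r$ begins takes place at depth at most $k_{r-1}$. It involves only entries, source symbols, and coins belonging to a single block, and the operations are the same in all blocks. The second assertion follows.
\end{IEEEproof}

Suppose that the stages before $r$ have been designed, and let $v$ be the root of stage $r$. Set $\bar a_{v,t}=a_{v,t}$, and extend $\bar a$ to the descendants of $v$ by
\begin{equation}\label{eq:abar}
\bar a_-=\bar a_1\bar a_2,\qquad\bar a_+=\bar a_1+\bar a_2-\bar a_1\bar a_2.
\end{equation}
Both maps are nondecreasing on $[0,1]^2$. So \eqref{eq:a} gives $a\le\bar a$ throughout the stage, regardless of the decisions made in it. By Lemma~\ref{lem:local}, for each node $w$ of the stage with depth at least $k_{r-1}$, the variables $\bar a_{w,t}$ are i.i.d.\ in $t$. Their mean $\alpha_w$ therefore obeys the recursion of the erasure channel,
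\begin{equation}\label{eq:bec}
\alpha_{w-}=\alpha_w^2,\qquad\alpha_{w+}=2\alpha_w-\alpha_w^2.
\end{equation}

\begin{defn}[Adapted frozen set]
For $r=1,\dots,J$ in turn, do the following. For each node $w$ of depth $k_{r-1}$ in stage $r$, take any $\tilde\alpha_w\in[0,1]$ with $\alpha_w\le\tilde\alpha_w\le\alpha_w+2/k$. Propagate these numbers by \eqref{eq:bec} to depth $k_r$, and freeze the terminal nodes with $\tilde\alpha_w\le n^{-2}$. A set $\cF$ obtained in this way is called \emph{adapted}.
\end{defn}

\begin{rem}\label{rem:mc}
An adapted set can be found by simulation. In each stage, run the part of the encoder designed so far on $k^3$ independent samples of $(S^n,\xi)$. Add $1/k$ to the empirical mean of $\bar a_{w,1}$ and truncate at $1$. At most $bn$ means are estimated in total. By Hoeffding's inequality, all estimates are valid except with probability $2bn\exp(-2k)\le2b/n$. The total cost is $O(n\log^5n)$.
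\end{rem}

\begin{lem}\label{lem:design}
There is a sequence $\zeta_n\to0$ such that every adapted $\cF$ has the following properties.
\begin{enumerate}
\item[(i)] In each pass, the sum of $a$ over the frozen leaves has expectation at most $1/n$.
\item[(ii)] In the stage with root $v$, the fraction of frozen leaves is at least $\E\avg_t\rho_{v,t}-\zeta_n$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
By monotonicity of \eqref{eq:bec}, every entry of a frozen terminal node has $\E a\le\alpha_w\le\tilde\alpha_w\le n^{-2}$. These nodes have at most $n$ entries in a pass, and the sum of $a$ does not increase with depth. This proves (i).

Let $\pi_L(\alpha)$ be the fraction of the $2^L$ values obtained from $\alpha$ by $L$ steps of \eqref{eq:bec} that are at most $2^{-2^{L/3}}$. The theorem of Ar{\i}kan and Telatar \cite{AT09}, applied to the channel with erasure probability $\alpha$, states that $\pi_L(\alpha)\to1-\alpha$ as $L\to\infty$. The functions $\pi_L$ are monotone and the limit is continuous, so the convergence is uniform on $[0,1]$. Since $J\le b\sqrt k$, we have $L=\Omega(\sqrt k)$, and thus $2^{-2^{L/3}}\le n^{-2}$ for large $n$. The frozen fraction of stage $r$ is therefore at least $1-\avg_w\alpha_w-o(1)$, where $w$ ranges over its nodes of depth $k_{r-1}$ and the $o(1)$ term is uniform. Finally, \eqref{eq:abar} preserves sums, so $\avg_w\alpha_w=\E\avg_ta_{v,t}$.
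\end{IEEEproof}

\subsection{Optimality of the greedy rule}

We first keep the default vector random. The next proposition takes the place of the variational distance bound used in \cite{KU10,HY13,MKS15}.

\begin{prop}\label{prop:avg}
If $\cF$ is adapted and $\xi$ is uniform, then
\begin{equation}\label{eq:kl}
\mathsf D(P^e\Vert P^n)=o(n),\qquad|\cF|=nH(C|S)+o(n).
\end{equation}
Moreover, the joint type of $(S^n,C^n)$ converges to $P$ in probability.
\end{prop}

\begin{IEEEproof}
Consider one pass, and let $\mathcal G$ be the event that the sum of $a$ over its frozen leaves is at most $1/2$. By Lemma~\ref{lem:design}(i) and Markov's inequality, $\Pr[\mathcal G^c]\le2/n$.

We use the inequality $\log(1+\rho)\le\sqrt\rho$ on $[0,1]$. It holds because $2^x-1-x^2$ is concave on $[0,1]$ and vanishes at both ends. At an unfrozen leaf the greedy rule makes $z=\rho$, so $e\le\sqrt\rho$. On $\mathcal G$, a frozen leaf has $a\le1/2$, and so
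\[
e\le\log(1+1/\rho)=\log(1+\rho)-\log(1-a)\le\sqrt\rho+2a.
\]
Summing over the leaves gives, on $\mathcal G$,
\[
\av e_0=\av e_k\le\av{\sqrt\rho}_k+1/n\le2.
\]
The word chosen by the encoder thus satisfies the hypothesis of Proposition~\ref{prop:path} with $K=2$. Therefore, on $\mathcal G$,
\[
\av e_0\le\av\rho_m+\varepsilon_2(m)+1/n.
\]
On $\mathcal G^c$ we still have $\av e_0\le\log(1/p_{\min})$. Since $m\to\infty$, we obtain $\E\av e_0\le\E\av\rho_m+o(1)$. By Lemma~\ref{lem:design}(ii), $\E\av\rho_m$ exceeds the frozen fraction of the pass by at most $\zeta_n$. Adding the $b$ passes and using the chain rule for $P(c|s)$ yields
\begin{equation}\label{eq:loss}
\Lambda\triangleq\E\Bigl[-\sum_{t=1}^n\log P(C_t|S_t)\Bigr]\le|\cF|+o(n).
\end{equation}

On the other hand, $U_\cF=\xi_\cF$ is a function of $C^n$ that is uniform and independent of $S^n$. Hence $H_{P^e}(C^n|S^n)\ge|\cF|$. The source has the same law under $P^e$ and $P^n$, so
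\[
0\le\mathsf D(P^e\Vert P^n)=\Lambda-H_{P^e}(C^n|S^n)\le\Lambda-|\cF|\le o(n).
\]
For any event $\mathcal A$, data processing gives
\begin{equation}\label{eq:transfer}
P^e(\mathcal A)\log\frac1{P^n(\mathcal A)}\le\mathsf D(P^e\Vert P^n)+1.
\end{equation}
Under $P^n$, a fixed deviation of the joint type from $P$ has exponentially small probability. By \eqref{eq:transfer}, its probability under $P^e$ tends to zero. As $\log P(c|s)$ is bounded, it follows that $\Lambda=nH(C|S)+o(n)$. This proves the second claim in \eqref{eq:kl}.
\end{IEEEproof}

We now fix the default vector, which makes the encoder deterministic.

\begin{thm}\label{thm:main}
Fix a positive test channel and adapted frozen sets. There is a sequence $\epsilon_n\to0$ such that, for all but a fraction $\epsilon_n$ of the default vectors $\xi$, the greedy scheme \eqref{eq:rule} with a suitable message length satisfies
\[
R_n\le R^*+\epsilon_n,\quad|D_n-D^*|\le\epsilon_n,\quad|\Delta_n-\Delta^*|\le\epsilon_n.
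\]
Consequently, every point of $\mathcal R^*$ can be achieved to any prescribed accuracy by a single greedy polar scheme whose message is $u_\cI$.
\end{thm}

\begin{IEEEproof}
Let $\xi$ be uniform at first, and let $\ell$ be the number of bits used to describe $U_\cI$. If $C$ is uniform, then $\ell=bn-|\cF|=nR^*+o(n)$ by \eqref{eq:kl}. In general, arithmetic coding gives
\begin{align*}
\ell&\le2-\sum_{i\in\cI}\log P(U_i|U^{i-1})\\
&=2-\sum_{t}\log P(C_t)-|\cF|+\log\prod_{i\in\cF}2P(U_i|U^{i-1}).
\end{align*}
Each frozen bit is uniform given the past, so the last product has mean $1$. It is therefore at most $n$ with probability at least $1-1/n$. Together with Proposition~\ref{prop:avg}, this shows that $\ell/n\le H(C)-H(C|S)+o(1)=R^*+o(1)$ with probability tending to one.

Hence there is a sequence $\delta_n\to0$ for which the following event $\mathcal B$ has probability at most $\delta_n^2$: either $\ell>n(R^*+\delta_n)$, or the joint type is farther than $\delta_n$ from $P$. Use messages of $\lfloor n(R^*+\delta_n)\rfloor$ bits. By Markov's inequality, $\Pr[\mathcal B\,|\,\xi]\le\delta_n$ for all but a fraction $\delta_n$ of the vectors $\xi$. Fix such a vector.

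Let $\check C^n$ be the label sequence obtained by the decoder. It equals $C^n$ outside $\mathcal B$. Thus the expected joint type $T$ of $(S^n,\check C^n)$ is within $O(\delta_n)$ of $P$, which gives the claim on $D_n$. Since $\check C^n$ is a function of $M$,
\begin{align}
H(Y^n|M)&=H(S^n|M)-H(X^n|Y^n,M)\notag\\
&\ge nH(S)-nR_n-\sum_tH(X_t|Y_t,\check C_t).\label{eq:equiv}
\end{align}
By concavity of conditional entropy, the last sum is at most $nH_T(X|Y,C)$. By continuity,
\[
\Delta_n\ge H(S|C)-H(X|Y,C)-o(1)=\Delta^*-o(1).
\]
Likewise, $\Delta_n\le H_T(Y|C)=\Delta^*+o(1)$. The last assertion follows from Lemma~\ref{lem:yam} and Remark~\ref{rem:label}.
\end{IEEEproof}

For symmetric problems the default vector is irrelevant.

\begin{cor}\label{cor:sym}
Let $X,Y,C$ be binary, with $\varphi$ the identity and Hamming distortion. Suppose that the test channel is positive and that $P$ is invariant under complementing all three bits. Then, for adapted frozen sets and \emph{every} choice of $\xi$, we have $R_n\to R^*$, $D_n\to D^*$, and $\liminf\Delta_n\ge\Delta^*$.

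In particular, for each $0<D<1/2$ there are linear polar codes with rates tending to $1-h_2(D)$ such that the SC decoder for the $\mathrm{BSC}(D)$, applied to a uniformly random word, returns a codeword at expected distance $Dn+o(n)$.
\end{cor}

\begin{IEEEproof}
We use the gauge transformation of \cite[Sec.~V]{KU10}. By symmetry $C$ is uniform, and $X$ is uniform and independent of $N=X\oplus Y$. Moreover, $P(c|x,y)$ depends only on $c\oplus x$ and $x\oplus y$. By induction on $i$ in \eqref{eq:rule}, the word $X^n\oplus C^n$ equals the output of the encoder for the source sequence $(0^n,N^n)$ and the default vector $\xi\oplus X^nG_n$. This vector is uniform and independent of $N^n$. So the law of $(X^n\oplus C^n,Y^n\oplus C^n)$ is the same for every $\xi$, and it coincides with its law under $P^e$.

Proposition~\ref{prop:avg} now gives the rate and the distortion. In \eqref{eq:equiv} we have $\check C^n=C^n$, and
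\[
H(X_t|Y_t,C_t)\le H(X_t\oplus C_t|Y_t\oplus C_t).
\]
By concavity and continuity, the average of the right side over $t$ is at most $H_P(X\oplus C|Y\oplus C)+o(1)$. Under $P$ the pair $(X\oplus C,Y\oplus C)$ is independent of $C$, so this entropy equals $H(X|Y,C)$. The bound on $\Delta_n$ follows as before.

For the last statement, let $Y$ be uniform and independent of $(X,C)$, let the test channel be the $\mathrm{BSC}(D)$, and take $\xi_\cF=0$.
\end{IEEEproof}

Although an adapted frozen set is defined through the greedy encoder itself, it is close to the usual one. For $b=1$ and $0<\beta<1/2$, let
\[
\cF^*=\{i:Z(U_i|U^{i-1},S^n)\ge1-2^{-n^\beta}\}
\]
be the frozen set of \cite{MKS15}, where $Z$ is the source Bhattacharyya parameter under $P^n$.

\begin{prop}\label{prop:close}
If $b=1$ and $\cF$ is adapted, then $\cF$ and $\cF^*$ differ in $o(n)$ indices.
\end{prop}

\begin{IEEEproof}
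Fix a depth $j$. For a node $v$ of this depth, let $H_v$ and $\bar\rho_v$ be the means of the entropy of $p_{v,1}$ and of $\rho_{v,1}$ under $P^n$. We use two facts on source polarization \cite{Ari10,HY13}. First, the fraction of the leaves below $v$ that lie in $\cF^*$ tends to $H_v$, so that $|\cF^*|=nH(C|S)+o(n)$. Second, the average of $H_v(1-H_v)$ over $v$ tends to zero as $j\to\infty$.

The quantity $\rho_{v,t}$ is a fixed bounded function of the $t$th block of $2^j$ pairs $(S,C)$. Hoeffding's inequality and \eqref{eq:transfer} therefore give $\E\avg_t\rho_{v,t}\to\bar\rho_v$ under $P^e$. The average of $\rho$ is nondecreasing with depth. So, by Lemma~\ref{lem:design}(ii), at least a fraction $\bar\rho_v-o(1)$ of the leaves below $v$ lie in $\cF$. Hence
\[
\limsup_n\frac{|\cF^*\setminus\cF|}n\le\avg_v\min\{H_v,1-\bar\rho_v\}.
\]
If $H_v$ is near $1$, then so is $\bar\rho_v$. The right side thus tends to zero as $j\to\infty$. Since $|\cF|-|\cF^*|=o(n)$ by \eqref{eq:kl}, the claim follows.
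\end{IEEEproof}

\begin{rem}
Without symmetry, some default vectors must be excluded in Theorem~\ref{thm:main}. Suppose that $b=1$ and $P(0|s)>1/2$ for all $s$. Along the all-zero word, \eqref{eq:z} keeps $z<1$ at every entry. With $\xi_\cF=0$ the greedy encoder therefore always outputs $0^n$, whatever $\cF$ is. This happens for the optimal test channel of a Bernoulli($p$) source with $p<1/2$, at Hamming distortions slightly below $p$.
\end{rem}

\begin{rem}
Two questions remain open. First, Proposition~\ref{prop:close} does not allow us to replace $\cF$ by $\cF^*$, because changing a few indices changes the later posteriors. Second, our term $\varepsilon_2(m)$ decays only as a power of $1/\log\log\log n$, so the proof does not account for the performance observed at practical lengths. A polynomial gap cannot come from sharpening Proposition~\ref{prop:path} alone. To see this, let $k$ be even and $c^n=0^n$. Let $p_t$ be uniform, equal to $(2/3,1/3)$, or arbitrarily close to $(1,0)$, according as the binary weight of $t-1$ is below, equal to, or above $k/2$. In the limit, each level of the recursion only rearranges these three pmfs. A fraction $\Theta(k^{-1/2})$ of the leaves stays unpolarized, so $\varepsilon_1(m)$ cannot be $o(m^{-1/2})$.
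\end{rem}

\appendix[Proof of Proposition~\ref{prop:path}]

We begin with a pathwise version, with error terms, of the averaging argument in \cite{AT16}.

\begin{lem}\label{lem:avg}
Attach numbers $f\in[0,1]$ and $\theta\ge0$ to the entries of the tree, with $\av\theta_j\le\eta$ for all $j\ge1$. Let $(*,\circ)$ be either $(-,+)$ or $(+,-)$, and suppose that for all pairs of entries
\[
f_*\le f_1f_2+\theta_*,\qquad f_\circ\le f_1+f_2-f_1f_2+\theta_\circ.
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $\av f_{j'}\le\av f_j+(j'-j)\eta$ whenever $j\le j'\le k$.
\item[(ii)] If $\ell\ge1$ and $j+\ell\le k$, then some depth $j'\in[j,j+\ell)$ satisfies $\av{f(1-f)}_{j'}\le\sqrt{1/\ell+2\eta}$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Adding the two hypotheses gives (i). For (ii), let $B_v$ and $\Theta_v$ be the averages of $f$ and $\theta$ over the entries of node $v$, and let $\gamma_v=B_v-\avg_tf_{v,2t-1}f_{v,2t}$. Since $f_1f_2\le(f_1^2+f_2^2)/2$, we have $\gamma_v\ge\avg_tf_{v,t}(1-f_{v,t})$. The hypotheses give
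\[
B_{v*}\le B_v-\gamma_v+\Theta_{v*},\qquad B_{v\circ}\le B_v+\gamma_v+\Theta_{v\circ}.
\]
The numbers $B_v\mp\gamma_v$ are the averages of $f_1f_2$ and of $f_1+f_2-f_1f_2$, so they lie in $[0,1]$. On this interval $\phi(x)=2x-x^2$ is increasing and $2$-Lipschitz, with values in $[0,1]$. Therefore
\[
\frac{\phi(B_{v*})+\phi(B_{v\circ})}2\le\phi(B_v)-\gamma_v^2+\Theta_{v*}+\Theta_{v\circ}.
\]
Average over the nodes of each depth and sum over the $\ell$ depths. The averages of $\gamma_v^2$ then sum to at most $1+2\ell\eta$. At some depth the average is thus at most $1/\ell+2\eta$, and Jensen's inequality completes the proof.
\end{IEEEproof}

The first two inequalities in \eqref{eq:path} hold because $\av\rho_j$ is nondecreasing and $\rho\le1$. We prove the third in three steps. By hypothesis and \eqref{eq:z}, $\av e_j\le K$ at every depth.

\textit{Step 1: Polarization before depth $m$.}
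By \eqref{eq:a}, Lemma~\ref{lem:avg} applies to $f=a$ with $\eta=0$. It gives a depth $j_0<m$ with $\av{\rho(1-\rho)}_{j_0}\le m^{-1/2}$. Put $\lambda_0=(\log m)^{-1/2}\le1/2$ and $\tau=m^{-1/4}$. Considering the cases $\rho\le\tau$ and $\rho>\tau$ separately shows that
\[
\rho^{\lambda_0}\le\rho+\tau^{\lambda_0}+\rho(1-\rho)/\tau.
\]
Since $\av\rho_{j_0}\le\av\rho_m$, we obtain
\begin{equation}\label{eq:start}
\av{\rho^{\lambda_0}}_{j_0}\le\av\rho_m+2^{-\sqrt{\log m}/4}+m^{-1/4}.
\end{equation}

\textit{Step 2: A reverse recursion for small powers of $\rho$.}
Let $0<\lambda\le1$, $\sigma=\rho^\lambda$, and $\rho_{\max}=\max\{\rho_1,\rho_2\}$. By \eqref{eq:rho}, $\rho_-\le2\rho_{\max}$. Using $2^\lambda\le1+\lambda$, we get
\begin{equation}\label{eq:sminus}
\sigma_-\le\max\{\sigma_1,\sigma_2\}+\lambda\le\sigma_1+\sigma_2-\sigma_1\sigma_2+\lambda.
\end{equation}
We claim also that
\begin{equation}\label{eq:splus}
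\sigma_+\le\sigma_1\sigma_2+2\lambda(e_-+1).
\end{equation}
If $(1-z_1)(1-z_2)\ge0$, then $\rho_+=\rho_1\rho_2$ and the claim is clear. Otherwise the two entries partly cancel, and $\rho_+=\rho_1\rho_2/\rho_{\max}^2$. In that case \eqref{eq:z} shows that $z_->1$, so the cancellation is paid for in log-loss:
\[
e_-\ge\log z_-=\log(1/\rho_-)\ge\log(1/\rho_{\max})-1.
\]
Hence
\[
\sigma_+-\sigma_1\sigma_2=\sigma_+(1-\rho_{\max}^{2\lambda})\le2\lambda\ln\frac1{\rho_{\max}}\le2\lambda(e_-+1),
\]
which proves \eqref{eq:splus}.

At each depth, the average of $e$ over the entries of the minus children is at most $2K$. By \eqref{eq:sminus} and \eqref{eq:splus}, Lemma~\ref{lem:avg} therefore applies to $f=\rho^\lambda$ with $\eta=\kappa\lambda$, where $\kappa=2(K+1)$.

\textit{Step 3: Halving the exponent.}
The error $\kappa\lambda$ is incurred at every depth, so we must let $\lambda$ decrease as we descend. Put $\lambda_r=2^{-r}\lambda_0$ and $\ell_r=\lceil\lambda_r^{-4/5}\rceil$, and note that $\ell_r\kappa\lambda_r\le2\kappa\lambda_r^{1/5}$.

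Suppose that $j_r$ has been defined and that $j_r+\ell_r\le k$. Write $\sigma=\rho^{\lambda_r}$. Lemma~\ref{lem:avg} gives a depth $j_{r+1}\in[j_r,j_r+\ell_r)$ with
\begin{align*}
\av\sigma_{j_{r+1}}&\le\av\sigma_{j_r}+2\kappa\lambda_r^{1/5},\\
\av{\sigma(1-\sigma)}_{j_{r+1}}&\le(1+2\kappa)^{1/2}\lambda_r^{2/5}.
\end{align*}
Now $\rho^{\lambda_{r+1}}=\sqrt\sigma\le\sigma+\sqrt{\sigma(1-\sigma)}$. By Jensen's inequality,
\begin{equation}\label{eq:epoch}
\av{\rho^{\lambda_{r+1}}}_{j_{r+1}}\le\av{\rho^{\lambda_r}}_{j_r}+\kappa'\lambda_r^{1/5},
\end{equation}
where $\kappa'=2\kappa+(1+2\kappa)^{1/4}$.

Since $\ell_r\to\infty$, we eventually reach an $r$ with $j_r+\ell_r>k$. For this $r$, Lemma~\ref{lem:avg}(i) and $\lambda_r\le1/2$ give
\[
\av{\sqrt\rho}_k\le\av{\rho^{\lambda_r}}_k\le\av{\rho^{\lambda_r}}_{j_r}+2\kappa\lambda_r^{1/5}.
\]
Combining this with \eqref{eq:start} and \eqref{eq:epoch} proves \eqref{eq:path} with
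\[
\varepsilon_K(m)=2^{-\sqrt{\log m}/4}+m^{-1/4}+\frac{\kappa'(\log m)^{-1/10}}{1-2^{-1/5}}.
\]
This bound does not depend on $k$, on the pmfs, or on the word. \hfill$\blacksquare$

\end{document}
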